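# A nearly linear-time multiscale method for Darcy flow in high-contrast and highly anisotropic Cartesian media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider three-dimensional Darcy flow with a no-flow boundary on a Cartesian grid of $n$ cells, where the source and a diagonal permeability tensor are constant in each cell. Let $\eta$ bound the contrast and $a$ the anisotropy ratio within a cell. We construct a mass-conservative scheme that approximates the velocity of the differential equation with relative energy error $\varepsilon$. It has $O(\log^2(1/\varepsilon)\log^2(a/\varepsilon))$ unknowns per cell, whatever the contrast. A randomized algorithm assembles and solves it in $n\,\mathrm{polylog}(n,\eta,1/\varepsilon)$ exact arithmetic operations. We also show that anisotropy, unlike contrast, has an unavoidable price. At a fixed small accuracy, every discretization whose local spaces are built from nearby permeability values needs $\Omega(\log^2a)$ functions in some cell, which matches our bound. Every sparse scheme of bounded range, however it is built, needs $\Omega(\log a)$ unknowns in some cell.

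## 1. Introduction

Geological models prescribe the permeability cell by cell, with a separate value for each coordinate direction. These values vary strongly between cells and between directions. For the SPE10 model [2], the contrast reported in [1] reaches $10^{11}$, and the ratio of horizontal to vertical permeability reaches $10^4$. The usual practice is to place one pressure unknown in each cell and to couple neighbors by harmonic averages. Ye, Fu, Chung and Huang [1] designed a spectral multigrid preconditioner for this two-point system and ran it with a billion unknowns. Since the matrix is a graph Laplacian, the system can also be solved in provably nearly linear time [3–5].

The purpose of such a fine-scale computation, however, is the flow itself, and solving the two-point system accurately does not guarantee an accurate flow. Two permeable cells that touch along an edge exchange fluid through a conductance of order $\sqrt\eta$ [6], which harmonic averages miss. The associated singularity [7] is so strong that refinement hardly helps (Proposition 2.1). Anisotropy creates a second difficulty. A cell with one dominant direction carries thin jets without smoothing them, and the shape of a jet is decided by cells far away.

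Several families of methods address parts of this problem. On geometric meshes, $hp$ methods converge exponentially for edge and vertex singularities [8] and for boundary layers [9], but the number of mesh layers depends on the singular exponents. Spectral multiscale methods [10–12] need few basis functions. Their estimates involve Poincaré or eigenvalue counting constants that grow algebraically with $a$, and they presuppose that the local problems have been resolved. The closest algorithm is that of Helsing [13], who compresses corner singularities in an integral equation and observes almost linear cost for planar isotropic checkerboards of very high contrast. He raises the extension to three dimensions as a question. To our knowledge, no earlier method for the present problem has a proven cost that is subpolynomial in the anisotropy.

The goal of this paper is to give such a method for all cellwise constant orthotropic media and cellwise constant sources, with no assumption on the arrangement of the values (Theorem 4.5). We then show that its $\log^2a$ unknowns per cell are optimal, at a fixed small accuracy, among locally constructed discretizations (Theorem 5.1). Even global information cannot reduce this number below order $\log a$ for schemes of bounded range (Theorem 5.2). Our notion of a local construction is close to the one used by Ye [14] in a lower bound for rough coefficients.

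The main new step is to show that, close to the cell boundaries, most velocity components can be set to zero without disturbing mass conservation. A three-dimensional graded mesh then falls apart into self-similar chains, which can be eliminated in logarithmic time. The other tools are known: iterated Caccioppoli inequalities, hybridization [15], the doubling of self-similar rings in infinite element methods [16, 17], and the comparison of high-order elements with a low-order scheme on a subgrid [18].

Section 2 states the problem and explains why ordinary meshes fail. Section 3 constructs the scheme, and Section 4 analyzes its accuracy and cost. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. The model problem and the error measure

Let $\Omega=(0,N_1)\times(0,N_2)\times(0,N_3)$ be divided into $n\ge2$ unit cubes $\tau$, called cells. We write the coordinates as $(x_1,x_2,x_3)$ or $(x,y,z)$ and consider
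$$
\mathbb K^{-1}v+\nabla p=0,\quad \operatorname{div}v=f\ \text{ in }\Omega,\qquad v\cdot\mathbf n=0\ \text{ on }\partial\Omega .
$$
Here $\mathbb K=\operatorname{diag}(\kappa^1,\kappa^2,\kappa^3)>0$ and $f$ are constant in each cell, and $\int_\Omega f=0$. Any Cartesian grid can be stretched to this form. The stretching replaces $\kappa^\nu$ by $|\tau|\kappa^\nu/(h^\nu)^2$, so the aspect ratio of the cells counts as anisotropy.

For $2\le a\le\eta$, let $\mathcal K(a,\eta)$ be the class of fields with
$$
\kappa^\mu_\tau\le a\,\kappa^\nu_\tau\quad\text{and}\quad \kappa^\mu_\tau\le\eta\,\kappa^\nu_{\tau'}\qquad\text{for all }\mu,\nu,\tau,\tau' .
$$
The letters $C$ and $c$ denote positive absolute constants, and $\|\cdot\|$ is the $L^2$ norm.

Let $V=H_0(\operatorname{div};\Omega)$ and $\|w\|_E^2=\int\mathbb K^{-1}w\cdot w$. A second subscript restricts the integral to a subset. Since $v$ is orthogonal to the divergence-free fields of $V$,
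$$
\|w\|_E^2=\|v\|_E^2+\|w-v\|_E^2\qquad\text{for all }w\in V\text{ with }\operatorname{div}w=f. \tag{1}
$$
Testing $\operatorname{div}v=f$ with a bubble function in each cell gives
$$
\sum_\tau \frac{f_\tau^2}{\max_\nu\kappa_\tau^\nu}\le C\|v\|_E^2 . \tag{2}
$$

For a polynomial $P$ of degree at most $q$ on an interval $I$, we use the inverse inequalities
$$
\|P\|_\infty\le\frac{q+1}{|I|^{1/2}}\|P\|,\qquad \|P\|_\infty\le\frac{(q+1)^2}{|I|}\|P\|_{L^1},\qquad \|P'\|\le\frac{Cq^2}{|I|}\|P\|. \tag{3}
$$
We also use two classical facts [19]. The Chebyshev–Lobatto points have Lebesgue constant $O(\log q)$. By Bernstein's theorem, a function that is holomorphic and bounded by $1$ within distance $c|I|$ of $I$ is approximated on $I$ to accuracy $Ce^{-c'q}$ by its Chebyshev series of degree $q$. The proof of the latter applies unchanged to Hilbert space valued functions.

### 2.2. The limitation of ordinary meshes

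The following example quantifies Keller's observation [6]. Take the four cells of $(-1,1)^2\times(0,1)$ and number them $Q_1,\dots,Q_4$ by quadrant. Let $\mathbb K=\eta I$ on $Q_1\cup Q_3$ and $\mathbb K=I$ elsewhere, and let $f=1_{Q_1}-1_{Q_3}$. We use polar coordinates $(r,\varphi)$ in the $(x,y)$-plane.

Put $\gamma=\eta^{-1/2}$ and $\psi=\min(r,1)^\gamma\Theta(\varphi)$, where $\Theta$ equals $1/2$ on $Q_2$, equals $-1/2$ on $Q_4$, and is linear in between. The rotated gradient of $\psi$, with the proper sign, carries a unit flux of bounded density from the outer boundary of $Q_1$ to that of $Q_3$. Solving a Neumann problem in each of these two cells converts the boundary flux into the source $f$, with a correction of $L^2$ norm at most $C$. Hence
$$
\|v\|_E^2\le C\Big(\gamma+\frac1{\gamma\eta}\Big)\le C\eta^{-1/2}.
$$

Now let $w\in V$ satisfy $\operatorname{div}w=f$ and be a polynomial of total degree at most $q$ on each of $N$ convex elements. Splitting $(0,1)$ at $1/(2(q+1)^2)$ and using (3) gives
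$$
\Big(\int_0^1|P|\Big)^2\le C\log(q+2)\int_0^1 tP(t)^2\,dt .
$$
After translation and scaling, this holds on every subinterval of $(0,\infty)$. A ray from the axis meets at most $N$ elements, so along it $(\int|w|\,dr)^2\le CN\log(q+2)\int|w|^2r\,dr$.

Let $\theta\in W^{1,1}$ equal $1$ on $Q_1$, equal $0$ on $Q_3$, and be linear in $\varphi$ in between. Since $w$ is bounded,
$$
1=-\int w\cdot\nabla\theta\le C\int_{Q_2\cup Q_4}|w|\,dr\,d\varphi\,dz\le C\big(N\log(q+2)\big)^{1/2}\|w\|_E .
$$
Together with (1), this proves the following.

**Proposition 2.1.** *In this four-cell medium, every such field $w$ satisfies*
$$
\frac{\|v-w\|_E^2}{\|v\|_E^2}\ge\frac{c\sqrt\eta}{N\log(q+2)}-1 .
$$

In particular, the relative error of the two-point scheme is unbounded. Our scheme will also be piecewise polynomial, so its mesh must be very large. It will never be formed.

## 3. Graded Raviart–Thomas space based multiscale scheme

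### 3.1. The nested spaces

Let $d(t)$ be the distance from $t$ to $\mathbb Z$. The *mesh intervals of level* $\ell\ge1$ are the components of $\{2^{-\ell-1}<d<2^{-\ell}\}$. A *box* is a product $B=I_1\times I_2\times I_3\subset\Omega$ of mesh intervals. Its levels are $\ell_1,\ell_2,\ell_3$, written $\ell_{\min}\le\ell_{\rm mid}\le\ell_{\max}$ when sorted.

The scheme has three integer parameters: $q\ge2$, $L\ge2$, and a power of two $J$. We call the direction $\nu$ *closed* in $B$ if $\ell_\nu<\ell_{\max}-L$, and *open* otherwise. Define $V_{q,L,J}\subset V_{q,L}\subset V_q\subset V$ as follows.

- In $V_q$, on each box the component $w^\nu$ has degree at most $q$ in $x_\nu$ and at most $q-1$ in each other variable.
- In $V_{q,L}$, moreover, $w^\nu=0$ on each box where $\nu$ is closed.
- In $V_{q,L,J}$, moreover, $w=0$ on each box with $\ell_{\min}>L+J$ or $\ell_{\rm mid}-\ell_{\min}>L+J$.

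We first move the source away from the cell boundaries. Let $g=(1-2^{-L})^{-1}1_{\{d>2^{-L-1}\}}$ and $G(t)=\int_0^t(1-g)$. Then $G$ vanishes on $\mathbb Z$ and $|G|\le2^{-L-1}$. Put
$$
\tilde f=f\,g(x)g(y)g(z),\qquad b=f\,\big(G(x),\ g(x)G(y),\ g(x)g(y)G(z)\big).
$$
The function $\tilde f$ vanishes on all boxes with $\ell_{\max}>L$. By direct calculation and (2),
$$
b\in V_q,\qquad \operatorname{div}b=f-\tilde f,\qquad \|b\|_E\le Ca^{1/2}2^{-L}\|v\|_E . \tag{4}
$$
The discrete velocity is
$$
v_h=b+w_h,\qquad w_h=\operatorname{argmin}\{\|w\|_E:\ w\in V_{q,L,J},\ \operatorname{div}w=\tilde f\}. \tag{5}
$$
Section 4 shows that the constraint can be met for our parameters. Thus $\operatorname{div}v_h=f$ holds exactly.

### 3.2. The underlying network

Call a box *regular* if $\ell_{\max}-\ell_{\rm mid}\le L$. In any other box, only the direction of largest level is open. These other boxes group into *links*
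$$
\big(\{|x_\nu-i|<2^{-m-L-1}\}\times I\times I'\big)\cap\Omega ,
$$
where $i\in\mathbb Z$, and $I,I'$ are mesh intervals whose larger level is $m$. Suppose $w\in V_{q,L}$ is divergence-free in a link. There it has the single component $w^\nu$, which is independent of $x_\nu$ and vanishes if the link touches $\partial\Omega$. Only such fields are needed, because $\tilde f=0$ in the links.

Cut each mesh interval into $q$ parts at its Chebyshev–Lobatto points. The sub-boxes of the regular boxes are the *nodes* of a network. Its *arcs* are of two kinds:

- each sub-face between two nodes whose normal direction is open on both sides;
- each of the $q^2$ strands of an interior link, which joins the nodes at its ends.

On a box, a field of $V_q$ is determined by its sub-face fluxes $F_e$, which can be chosen freely. Its divergence is determined by the net outflows of the sub-boxes. Our fields are therefore described by flows on the arcs, and every finitely supported flow defines a field in $V_{q,L}$. In particular, (5) is a finite-dimensional problem.

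For a regular box or link $B$ with side lengths $h_1,h_2,h_3$, let $\rho_{B,\nu}=h_\nu^2/(\kappa^\nu|B|)$. The *two-point energy* is
$$
\|w\|_*^2=\sum_B\sum_\nu\rho_{B,\nu}\sum_eF_e^2,
$$
where $e$ runs over the sub-faces or strands of $B$ in direction $\nu$. On each $B$,
$$
q^{-C}\|w\|_*^2\le\|w\|_E^2\le q^C\|w\|_*^2 . \tag{6}
$$
Indeed, by (3) and the bound on the Lebesgue constant, the $L^2(0,1)$ norm of a polynomial of degree $q$ is equivalent, up to $q^C$, to the Euclidean norm of its nodal values. Passing to antiderivatives gives the same for a polynomial of degree $q-1$ and its $q$ subinterval integrals. Tensor products and scaling yield (6).

A *patch* $\omega$ is the intersection of $\Omega$ with the unit cube centered at a grid vertex. We divide it as follows.

- The *shell* $S_k$ consists of the boxes in $\omega$ with $\ell_{\min}=k$.
- The *body* of $S_k$ consists of its boxes with $\ell_{\rm mid}\le k+L$. It has $O(q^3L^2)$ arcs.
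- The *core* of $S_k$ consists of its boxes with $\ell_{\max}\le k+L$, together with the links joining two of them.
- The rest of $S_k$ outside the body consists of *rings* $R_{I,j}$ with $j>k+L$. Here $I$ is one of the at most six coordinate intervals of level $k$ in $\omega$, and $R_{I,j}$ collects the boxes of $S_k$ with side $I$ and $\ell_{\rm mid}=j$.

Thus a shell surrounds a grid vertex, and a ring surrounds a piece of a grid edge. The network has four properties.

**(N1)** Arcs leaving $S_k$ lead to $S_{k\pm1}$ or, if $k=1$, to another patch. An arc to $S_{k+1}$ or to another patch has an open direction of level $k$, so it starts in the core. There are $O(q^2L^2)$ such arcs.

**(N2)** The core is connected. All its boxes are open in every direction, and each can be joined to the box of levels $(k,k,k)$ in its octant. Adjacent octants are joined by links at the boxes with sorted levels $(k,k,k+L)$. The resistances $\rho_{B,\nu}$ in a core differ by at most a factor $\eta8^L$.

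**(N3)** In $R_{I,j}$ the direction of $I$ is closed, so the ring splits into $q$ layers, one for each subinterval of $I$. Its regular boxes have transverse levels $(j,j+t)$ or $(j+t,j)$ with $0\le t\le L$, and are open in both transverse directions. Links join adjacent quadrants, so each layer is connected. The transverse resistances differ by at most a factor $\eta8^L$. The $O(q^2L)$ arcs leaving the ring lead to $R_{I,j\pm1}$ or, if $j=k+L+1$, to the body.

**(N4)** Dilation by $1/2$ about the vertex maps $S_k$ onto $S_{k+1}$. It preserves $\ell_{\rm mid}-\ell_{\min}$ and, for fixed fluxes, doubles both energies. Dilation by $1/2$ transverse to the edge maps $R_{I,j}$ onto $R_{I,j+1}$ and preserves both energies.

### 3.3. The elimination of the patches

We now use the finite network of $V_{q,L,J}$. Arcs between two patches are called *ports*. They lie on the midplanes of the cells, and each cell contains $12q^2(L+1)^2$ of them. The unknowns of the scheme are one pressure $\lambda_e$ per port.

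Let $F(w)$ be the vector of outward port fluxes of a field on $\omega$. Define $w_\omega(\lambda,f)$ as the minimizer of
$$
\tfrac12\|w\|_{E,\omega}^2+\lambda\cdot F(w)
$$
over the network fields on $\omega$ with divergence $\tilde f$. Then $w_\omega(\lambda,f)=w_\omega(0,f)+w_\omega(\lambda,0)$, and the two terms are orthogonal in energy. Moreover, $F(w_\omega(\lambda,0))=-\mathsf A_\omega\lambda$, where $\mathsf A_\omega$ is symmetric and
$$
\lambda^{\mathsf T}\mathsf A_\omega\lambda=\|w_\omega(\lambda,0)\|_{E,\omega}^2=\max_{\operatorname{div}\zeta=0}\big(2\lambda\cdot F(\zeta)-\|\zeta\|_{E,\omega}^2\big). \tag{7}
$$
By Lagrange multipliers, $w_h=w_\omega(\lambda,f)$ on every patch, where $\lambda$ solves the flux matching equations
$$
\mathsf A\lambda=\mathsf r,\qquad \mathsf A=\sum_\omega\mathsf A_\omega,\qquad \mathsf r=\sum_\omega F(w_\omega(0,f)). \tag{8}
$$
We define $\mathsf A^*_\omega$ and $\mathsf A^*$ in the same way from the two-point energy.

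These matrices are computed from *responses*. The response of a part of a patch is its least energy, as a function of the fluxes on the arcs leaving it and of the at most eight values $f_\tau$. It is a quadratic form on a linear space of admissible data. Two responses in at most $s$ variables are *glued* by minimizing over their common fluxes, which takes $O(s^3)$ operations.

By (N4), the response of $2t$ consecutive rings is obtained by gluing two copies of the response of $t$ rings. The same holds for the source-free shells $S_k$, $k>L$, with the inner copy multiplied by $2^t$. A chain of $J$ rings or shells therefore needs only $\log_2J$ gluings.

**Algorithm 1.** *The multiscale solver.*

1. For each patch, compute the response in both energies:
   - for $k=1,\dots,L+1$, double each chain of $J$ rings of $S_k$, set its innermost fluxes to zero, and glue it to the body;
   - double the chain $S_{L+1},\dots,S_{L+J}$ and set its innermost fluxes to zero;
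   - glue on $S_L,\dots,S_1$.
2. Assemble $\mathsf A$, $\mathsf A^*$ and $\mathsf r$.
3. Solve (8) by conjugate gradients, preconditioned by an approximate Cholesky factorization of $\mathsf A^*$.
4. Remove the remaining flux mismatch along a spanning tree (Section 4.4), and add $b$.

The output is stored through its port fluxes. Its polynomial on any given box is recovered by back substitution through the gluings.

## 4. Analysis

We pass from $v$ to each of the three nested spaces in turn, and then estimate the cost.

### 4.1. Approximation on the graded mesh

In a slab $i<x<i+1$, neither $\mathbb K$ nor $f$ depends on $x$. By difference quotients, $u=\partial_x^kp$ with $k\ge1$ solves the homogeneous equation there, with no flow through the lateral boundary. Testing with $\chi^2u$, for a cut-off $\chi$ that depends only on $x$, gives
$$
\|\chi\mathbb K^{1/2}\nabla u\|\le2\|\chi'(\kappa^1)^{1/2}u\|\le2\|\chi'\mathbb K^{1/2}\nabla\partial_x^{k-1}p\| .
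$$
No ratio of permeabilities appears in this inequality.

Write $\|\cdot\|_{E,X}$ for the energy norm over $\{x\in X\}$. If the $t$-neighborhood $X_t$ of an interval $X$ lies in $(i,i+1)$, then $k$ nested cut-offs of slope $k/t$ give
$$
\|\partial_x^kv\|_{E,X}\le(2k/t)^k\|v\|_{E,X_t}. \tag{9}
$$
The same holds in the other directions. Taking $k=1$ and summing over mesh intervals, we get
$$
\|d(x_\nu)\,\partial_\nu v\|_E\le C\|v\|_E . \tag{10}
$$

For a mesh interval $I$, let $I^+$ be its union with its two neighbors, and let $I^{++}$ include one more neighbor on each side. Both lie in the same unit interval as $I$. Regard $v$ as a function of $x$ with values in the weighted $L^2$ space of the cross-section. By (9) with $X=I^+$ and $t=|I|/4$, and by the Sobolev inequality in one variable, $v$ extends holomorphically to distance $c|I|$ from $I^+$. The extension is bounded by $C|I|^{-1/2}\|v\|_{E,I^{++}}$. Bernstein's theorem gives a polynomial $P$ in $x$, of degree at most $q-1$, with
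$$
\|v-P\|_{E,I^+}\le Ce^{-cq}\|v\|_{E,I^{++}} . \tag{11}
$$

We next build a commuting interpolant. For $u\in L^2(0,1)$, project $u$ in $L^2$ onto polynomials of degree $q$ on each mesh interval. On each interval, add the linear function that vanishes at the left end and makes the value at the right end equal to that of the next projection. Call the resulting continuous function $Qu$, and define $Q'u=(Q\int u)'$.

On $I$, both $Qu$ and $Q'u$ depend only on $u|_{I^+}$. They reproduce polynomials of degree $q-1$ on $I^+$. By (3) and the Poincaré inequality, their $L^2(I)$ norms are at most $Cq^3\|u\|_{L^2(I^+)}$. If $u$ is smooth on $[0,1]$, then $(Qu)'=Q'u'$, and $Qu$ has the same limits as $u$ at $0$ and $1$.

With subscripts indicating the variable, set in every cell
$$
\Pi w=\big(Q_1Q_2'Q_3'w^1,\ Q_1'Q_2Q_3'w^2,\ Q_1'Q_2'Q_3w^3\big).
$$
For smooth compactly supported $w$, the properties above give $\Pi w\in V_q$ and $\operatorname{div}\Pi w=Q_1'Q_2'Q_3'\operatorname{div}w$. Both statements extend to all $w\in V$ by density and $L^2$ boundedness.

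The operators act within single cells, where $\mathbb K$ is constant, so their bounds hold in the energy norm too. We write
$$
1-Q_1Q_2'Q_3'=(1-Q_1)+Q_1(1-Q_2')+Q_1Q_2'(1-Q_3'),
$$
and likewise for the other components. Applying (11) to each term and absorbing powers of $q$ into the exponential proves the first lemma.

**Lemma 4.1.** *We have $\Pi v\in V_q$, $\operatorname{div}\Pi v=f$ and $\|v-\Pi v\|_E\le Ce^{-cq}\|v\|_E$.*

### 4.2. Closing directions

Let $\|w\|_{\rm cl}^2$ be the sum over $\nu$ of $\int|w^\nu|^2/\kappa^\nu$, taken over the boxes where $\nu$ is closed. We first show that this part of $v$ is small.

Suppose that $y$ is closed because $\ell_1>\ell_2+L$. Then $d(x)<2^{-L}d(y)$. Fix $(y,z)$, put $s=d(y)$, and measure $x$ from the nearest cell face. The Sobolev inequality on $(0,s)$ gives
$$
\int_0^{2^{-L}s}|\partial_yp|^2\,dx\le2^{1-L}\int_0^s\big(|\partial_yp|^2+s^2|\partial_x\partial_yp|^2\big)\,dx .
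$$
Multiply by $\kappa^2$ and use $\kappa^2|\partial_x\partial_yp|^2\le a|\partial_yv^1|^2/\kappa^1$. Integrating, applying (10), and summing over the six ordered pairs of directions, we obtain
$$
\|v\|_{\rm cl}\le C(a2^{-L})^{1/2}\|v\|_E . \tag{12}
$$

Simply deleting the closed components would destroy mass conservation, so we reroute them. A *$\nu$-line* is the product of a grid interval $(i,i+1)$ in $x_\nu$ with two mesh intervals $I,I'$. Let $m$ be the larger of their levels. On this line, $\nu$ is closed exactly on the middle part where $\ell_\nu<m-L$.

Let $\mathcal X$ be the closed subspace of $L^2$ consisting of fields that have the degrees of $V_q$ on each box, with $w^\nu$ continuous in $x_\nu$ inside each $\nu$-line. For $w\in\mathcal X$, define $(\mathcal Dw)^\nu$ on each $\nu$-line as follows. It equals $w^\nu$ on the closed part, decreases linearly to zero across the two adjacent intervals of level $m-L$, and vanishes elsewhere. It is zero on lines with no closed part. Then $\mathcal D$ is a projection of $\mathcal X$, and a field $w\in V_q$ belongs to $V_{q,L}$ exactly when $\mathcal Dw=0$. By (3),
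$$
\|\mathcal Dw\|_E\le Cq\|w\|_{\rm cl}. \tag{13}
$$

We define an operator $\mathcal T$ on the range of $\mathcal D$, one line at a time. Consider a piece $(0,u,0)$ on a $y$-line. Suppose that $m$ is the level of the $x$-interval $I$; the other cases are symmetric, and ties are broken by a fixed rule. Let $\hat I$ be the interval of level $m-L$ in the same half of the same unit interval, so that $|\hat I|=2^L|I|$. Put
$$
\hat u=\frac{1_{\hat I}(x)}{|\hat I|}\int_Iu\,dx',\qquad \psi=\int_{-\infty}^x(u-\hat u)\,dx',\qquad \mathcal T(0,u,0)=(\partial_y\psi,\hat u,0).
$$
Thus $\mathcal T$ moves the flux into a line that is $2^L$ times thicker. The difference
$$
(0,u,0)-\mathcal T(0,u,0)=(-\partial_y\psi,\partial_x\psi,0)
$$
is a divergence-free element of $V_q$, supported inside one cell.

By the Cauchy–Schwarz inequality, $\|\hat u\|\le2^{-L/2}\|u\|$. The $x$-support of $\psi$ has length at most $2|\hat I|$, and $|\psi|\le\int_I|u|\,dx'$. Hence $\|\psi\|^2\le2|\hat I||I|\|u\|^2$. All $y$-intervals in the support of $u$ have length at least $|\hat I|$, so (3) gives
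$$
\|\partial_y\psi\|\le Cq^22^{-L/2}\|u\|.
$$
Each point lies in the supports of at most $6(L+1)$ transferred pieces, and a change of direction costs at most a factor $a$ in energy. Therefore
$$
\|\mathcal T\|_{E\to E}\le Cq^2(aL2^{-L})^{1/2}.
$$
By $L^2$ convergence of the sum over lines, $\xi-\mathcal T\xi$ is a divergence-free element of $V_q$ for every $\xi$ in the range of $\mathcal D$.

Assume that
$$
q^6aL2^{-L}\le c \tag{14}
$$
with $c$ small enough. Then both $\mathcal T$ and $\mathcal D\mathcal T$ have norm at most $1/2$. Define
$$
w_0=\Pi v-b,\qquad \xi=(1-\mathcal D\mathcal T)^{-1}\mathcal Dw_0,\qquad w_1=w_0-(\xi-\mathcal T\xi).
$$
Then $\mathcal Dw_1=0$, $\operatorname{div}w_1=\tilde f$ and $\|w_1-w_0\|_E\le3\|\mathcal Dw_0\|_E$. We bound the last term by (13) and use
$$
\|w_0\|_{\rm cl}\le\|v\|_{\rm cl}+\|v-\Pi v\|_E+\|b\|_E .
$$
With (4), (12) and Lemma 4.1, this yields the second lemma.

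**Lemma 4.2.** *If (14) holds, there is $w_1\in V_{q,L}$ with $\operatorname{div}w_1=\tilde f$ and*
$$
\|v-w_1\|_E\le C\big(e^{-cq}+q(a2^{-L})^{1/2}\big)\|v\|_E .
$$

### 4.3. Cutting the chains

We use a slicing argument in the manner of De Giorgi. Let $w\in V_{q,L}$ have divergence $\tilde f$. In each patch choose $k\in\{L+1,\dots,L+J\}$ with
$$
\|w\|_{E,S_k}^2\le J^{-1}\|w\|_{E,\omega}^2 .
$$
Consider the part of $\omega$ enclosed by $S_k$. Next to its interface with $S_k$, the normal component of $w$ is nonzero on only finitely many boxes of $S_k$. The normal trace is therefore the piecewise polynomial described by the fluxes on the arcs from $S_k$ to $S_{k+1}$. These fluxes sum to zero, since the enclosed part contains no source.

Set these fluxes to zero, together with the whole field in the enclosed part. By (N1), this leaves an imbalance of total zero on the nodes of the core. By (N2), it can be removed by a flow on a spanning tree of the core. No flux in $S_k$ changes by more than $\Phi$, the sum of the absolute values of the removed interface fluxes.

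Let $\rho_-$ and $\rho_+$ be the extreme resistances in the core. By (6) and the Cauchy–Schwarz inequality,
$$
\Phi^2\le(qL)^C\rho_-^{-1}\|w\|_{E,S_k}^2 .
$$
The change of the field in $S_k$ has squared energy norm at most $(qL)^C\rho_+\Phi^2$. The new squared norm on $S_k$ is thus at most $\Gamma\|w\|_{E,S_k}^2$, where
$$
\Gamma=\eta\,8^L(qL)^C .
$$
Consequently $\|w\|_E^2$ grows by at most a factor $1+\Gamma/J$.

We then treat each remaining chain of rings in the same way. Among its first $J$ rings, choose one of least energy. The axial velocity vanishes in this ring and in the prism it encloses, and so does the divergence. The fluxes into the prism therefore sum to zero in each of the $q$ layers. Set these fluxes and the field in the prism to zero, and restore the balance on a spanning tree of each layer, which exists by (N3). The same estimate applies. Since the chains are disjoint, the total loss is one more factor $1+\Gamma/J$. We have proved the third lemma.

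**Lemma 4.3.** *For every $w\in V_{q,L}$ with $\operatorname{div}w=\tilde f$, there is $w'\in V_{q,L,J}$ with the same divergence and $\|w'\|_E\le(1+\Gamma/J)\|w\|_E$.*

This is the only step in which the contrast enters. The crude size of $\Gamma$ does no harm, because the algorithm pays only for $\log J$.

### 4.4. The accuracy and the cost

For $0<\varepsilon\le1/2$, choose
$$
q=\lceil C_1\log(1/\varepsilon)\rceil,\qquad L=\lceil C_2\log(a/\varepsilon)\rceil,\qquad J=2^{\lceil\log_2(C_3\Gamma/\varepsilon^2)\rceil}, \tag{15}
$$
with sufficiently large absolute constants fixed in this order. Then (14) holds, $q\le CL$, and $\log J\le C\log(\eta/\varepsilon)$. By (4) and Lemmas 4.2 and 4.3, problem (5) is feasible and
$$
\|v_h\|_E\le\|b\|_E+\|w_h\|_E\le(1+\varepsilon^2/12)\|v\|_E .
$$
Identity (1) then gives
$$
\|v-v_h\|_E\le\tfrac12\varepsilon\|v\|_E . \tag{16}
$$

There are at most $8n$ patches, so Steps 1 and 2 of Algorithm 1 take $O(nL^C\log\eta)$ operations.

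For Step 3, note that (6) and (7) give
$$
q^{-C}\mathsf A^*\preceq\mathsf A\preceq q^C\mathsf A^* .
$$
By the duality of flows and potentials, $\mathsf A_\omega^*$ is the Schur complement of a resistor network onto terminals placed at the ports. It is therefore a graph Laplacian. All ports of a patch are attached to the connected core of $S_1$. Hence $\mathsf A^*$ is the Laplacian of a connected multigraph with $N=12nq^2(L+1)^2$ vertices and $m=O(nq^4L^4)$ edges. We use the following case of Theorem 3.1 of Kyng and Sachdeva [4].

**Theorem 4.4.** *Let $\mathsf A^*$ be the Laplacian of a connected multigraph with $N$ vertices and $m$ positively weighted edges. In $O(m\log^3N)$ expected operations, one can compute a Cholesky factorization of a matrix $\mathsf Z$, with $O(m\log^3N)$ expected nonzeros, such that $\frac12\mathsf A^*\preceq\mathsf Z\preceq\frac32\mathsf A^*$ with probability at least $1-2/N^2$.*

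On this event, $q^C\log(2/\delta)$ iterations from the zero vector give $\lambda'$ with $\|\lambda-\lambda'\|_{\mathsf A}\le\delta\|\lambda\|_{\mathsf A}$. By (7), the fields $w_\omega(\lambda',f)$ differ from $w_h$ by $\|\lambda-\lambda'\|_{\mathsf A}$ in energy norm. By the orthogonality noted before (7), $\|\lambda\|_{\mathsf A}\le\|w_h\|_E$.

Step 4 is the usual spanning tree repair of an approximate electrical flow. The flux mismatch is $\mathsf e=\mathsf A(\lambda-\lambda')$. Let $\mathsf T$ be the Laplacian of a maximum-weight spanning tree of the multigraph. The ends of each edge are joined by at most $N$ tree edges of no smaller weight, so $\mathsf A^*\preceq mN\,\mathsf T$. The tree flow that cancels $\mathsf e$ therefore has energy
$$
\mathsf e^{\mathsf T}\mathsf T^\dagger\mathsf e\le mNq^C\|\lambda-\lambda'\|_{\mathsf A}^2 .
$$

Each tree edge comes from one $\mathsf A_\omega^*$. Grouping the edges by patch gives port fluxes $\mathsf g_\omega$ of sum zero with $\sum_\omega\mathsf g_\omega=-\mathsf e$. On each patch, add the divergence-free field of least energy with port fluxes $\mathsf g_\omega$. By Thomson's principle and (6), its energy is at most $q^C$ times that of the corresponding part of the tree flow.

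The corrected field lies in $V_{q,L,J}$ and has divergence $\tilde f$. With $\delta=\varepsilon N^{-C}$, it is within $\frac12\varepsilon\|v\|_E$ of $w_h$. Together with (16), this proves the main theorem.

**Theorem 4.5.** *Let $\mathbb K\in\mathcal K(a,\eta)$, let $f$ be cellwise constant with mean zero, and let $0<\varepsilon\le1/2$. With the parameters (15), the following hold.*

1. *The system (8) has $O(\log^2(1/\varepsilon)\log^2(a/\varepsilon))$ unknowns per cell, independently of $\eta$. Its velocity $v_h\in V$ satisfies $\operatorname{div}v_h=f$ and (16).*
2. *Algorithm 1 uses an expected number*
$$
O\big(n\log^C(a/\varepsilon)\,(\log\eta+\log^4n)\big)
$$
*of exact arithmetic operations. With probability at least $1-1/n$, it returns $\hat v\in V$ with*
$$
\operatorname{div}\hat v=f,\qquad \|v-\hat v\|_E\le\varepsilon\|v\|_E .
$$
3. *The polynomial of $\hat v$ on any given box can then be found in $O(\log^C(a/\varepsilon)\log\eta)$ operations.*

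## 5. Lower bounds

In this section, the distance between two cells is the largest difference of their indices. We fix an integer $r$ with $1\le r\le a^{1/4}$ and assume that $a$ exceeds a large absolute constant $a_0$.

### 5.1. Locally constructed discretizations

A *local construction of radius $r$* assigns to each $\mathbb K$ and each cell $\tau$ a subspace $V_\tau(\mathbb K)\subset L^2(\tau)^3$ that depends only on the values of $\mathbb K$ within distance $r$ of $\tau$. It has *accuracy* $\varepsilon$ on a class if, for every $\mathbb K$ in the class and every admissible $f$, some field $w$ with all $w|_\tau\in V_\tau(\mathbb K)$ satisfies $\|v-w\|_E\le\varepsilon\|v\|_E$.

No conformity or bound on the work is required. The definition covers finite elements and multiscale spaces whose construction looks no further than distance $r$. By Section 3.3, our scheme is a local construction of radius $1$ with $\dim V_\tau=O(q^2L^2)$.

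We build media that agree near one cell $\tau_0$ but send jets of many different shapes through it. Suppose $N_1\ge2r+3$ and $N_2,N_3\ge2$. Shift the coordinates so that $\tau_0=(0,1)^3$ and all cells in the table below belong to $\Omega$.

Put $\sigma=r/a$ and $X=(-r-1,-r)$. Let $\alpha,\beta$ be powers of two in $[\sigma^{1/8},M^{-2}]$, where the absolute constant $M$ is fixed below. Let $\iota=(\alpha\beta)^{-1}1_{\{y<\alpha,\,z<\beta\}}$.

| Cell | $(\kappa^1,\kappa^2,\kappa^3)$ | Trial velocity |
|---|---|---|
| source $X\times(-1,0)\times(-1,0)$ | $(1,1,1)$ | $(0,\,0,\,1+z)$ |
| $X\times(-1,0)\times(0,1)$ | $(1,1,\alpha\beta^2)$ | $\beta^{-1}1_{\{z<\beta\}}(0,\,1+y,\,\beta-z)$ |
| $X\times(0,1)\times(0,1)$ | $(1,\alpha^2,\sigma)$ | $\iota\,(x+r+1,\,\alpha-y,\,0)$ |
| $(i,i+1)\times(0,1)^2$, $i=\pm1,\dots,\pm r$ | $(r,\sigma,\sigma)$ | $\iota\,(1,0,0)$ |
| $\tau_0$ | $(1,\sigma,\sigma)$ | $\iota\,(1,0,0)$ |
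| sink $(r+1,r+2)\times(0,1)^2$ | $(1,1,1)$ | solution of the Neumann problem |

In all other cells, $\mathbb K=\sigma I$ and the trial velocity is zero. These media lie in $\mathcal K(a,a)$ and coincide within distance $r$ of $\tau_0$, so they share one space $V_{\tau_0}$.

Let $f$ be $1$ on the source, $-1$ on the sink and $0$ elsewhere. The trial velocity lies in $V$ and has divergence $f$. Each row of the table contributes at most $C/(\alpha\beta)$ to its energy. For the sink, this holds because the inflow has $L^2$ norm $(\alpha\beta)^{-1/2}$. Hence
$$
\|v\|_E^2\le\frac{C_0}{\alpha\beta} \tag{17}
$$
with an absolute $C_0\ge1$. We set $M=12C_0$, $Y=M^2\alpha$ and $Z=M\beta$.

For $0<t\le1$, let $\chi_t$ be the continuous piecewise linear function that equals $1$ on $[-1,0]$ and $0$ outside $(-2,t)$. Let $\zeta$ be the analogous function that equals $1$ on $[-r-1,0]$ and $0$ outside $(-r-2,1)$. Then $\theta=\zeta(x)\chi_Y(y)\chi_Z(z)$ equals $1$ on the source and $0$ on the sink, so
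$$
1=-\int v\cdot\nabla\theta=\int_{\tau_0}v^1\chi_Y(y)\chi_Z(z)+\text{remainder}.
$$
The remainder involves three kinds of terms of $\int\mathbb K\nabla\theta\cdot\nabla\theta$:

- The $z$-derivative in the second cell of the table contributes $\alpha\beta^2/Z=\alpha\beta/M$.
- The $y$-derivative in the third cell contributes at most $\alpha^2Z/Y=\alpha\beta/M$.
- All other terms have weight $\sigma$. They contribute at most $Cr\sigma^{3/4}\le Ca^{-1/8}\alpha\beta\le\alpha\beta/M$.

By (17), the remainder is at most $(3C_0/M)^{1/2}=1/2$ in absolute value.

Define $\phi_{\alpha\beta}=(YZ)^{-1/2}\chi_Y(y)\chi_Z(z)$ on $\tau_0$. Then $\|\phi_{\alpha\beta}\|\le1$ and
$$
\int_{\tau_0}v^1\phi_{\alpha\beta}\ge\frac1{2(M^3\alpha\beta)^{1/2}}\ge c_1\|v\|_E,\qquad c_1=\frac1{2(M^3C_0)^{1/2}} .
$$
Suppose the construction has accuracy $\varepsilon_0=c_1/2$. Since $\kappa^1=1$ in $\tau_0$, the approximation $w$ satisfies
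$$
\int_{\tau_0}w^1\phi_{\alpha\beta}\ge\tfrac12c_1\|v\|_E,\qquad \|w^1\|_{L^2(\tau_0)}\le2\|v\|_E .
$$
Let $P$ be the orthogonal projection onto the first components of $V_{\tau_0}$. It follows that $\|P\phi_{\alpha\beta}\|\ge c_1/4$ for every pair $(\alpha,\beta)$.

The Gram matrix of the functions $Y^{-1/2}\chi_Y$ on $(0,1)$ has entries at most $2^{-|j-j'|/2}$, where $j,j'$ are the dyadic exponents. Its norm is at most $6$, and the same holds in $z$. Hence
$$
\sum_{\alpha,\beta}\|P\phi_{\alpha\beta}\|^2\le36\dim V_{\tau_0}.
$$
There are at least $c\log^2a$ pairs, which gives the following result.

**Theorem 5.1.** *There are absolute constants $\varepsilon_0,c,a_0>0$ with this property. Let $a\ge a_0$, $1\le r\le a^{1/4}$, $N_1\ge2r+3$ and $N_2,N_3\ge2$. Every local construction of radius $r$ and accuracy $\varepsilon_0$ on $\mathcal K(a,a)$ has*
$$
\dim V_\tau(\mathbb K)\ge c\log^2a
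$$
*for some $\mathbb K$ and $\tau$. For each fixed $\varepsilon\le\varepsilon_0$, the scheme of Theorem 4.5 attains this order.*

### 5.2. Schemes built from global information

A *sparse scheme of range $r$* for a given medium has the form
$$
\mathsf A\lambda=\mathsf Bf,\qquad v_h=\mathsf E\lambda+\mathsf Hf .
$$
Here at most $s$ unknowns are attached to each cell, $\mathsf A$ is invertible, and the four linear maps couple only cells within distance $r$. Their entries may depend on the whole medium. After one pressure is fixed, (8) is such a scheme of range $1$.

We build one medium that sends many nearly independent currents through a single row of cells. Let $M\ge2$ be a large absolute constant; the constants $C$ below do not depend on it. Let $m$ be the largest integer with $M^{10m}\le a^{1/2}$, and put $y_j=M^{-2j}$ and $\sigma=y_m^4/r$.

The medium is symmetric about $x=0$, is one cell thick in $z$, and has $\kappa^3=1$. It has an upper row $0<y<1$ and a lower row $-1<y<0$. Starting from $x=0$, the upper row consists of $2r$ spacer cells followed by $F_m,T_m,F_{m-1},T_{m-1},\dots,F_1,T_1$. The cell below $T_j$ is called $B_j$. We set
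$$
(\kappa^1,\kappa^2)=\begin{cases}(r/y_m,\ \sigma)&\text{in the spacer cells},\\ (1/y_j,\ \sigma)&\text{in }F_j,\\ (1/y_j,\ y_j)&\text{in }T_j,\\ (1,1)&\text{in }B_j,\\ (\sigma,\sigma)&\text{elsewhere}.\end{cases}
$$
The contrast is $r^2M^{10m}\le a$. Let $f=\sum_jt_j1_{B_j}$ with $t\ne0$ and $\sum_jt_j=0$, and let $f'$ be its mirror image. We write $v(f)$ for the velocity with source $f$.

First we bound $v(f)-v(f')$ from above. Send a unit flux upward from $B_j$, turn it inside $T_j$ into the strip $0<y<y_j$, and lead it along this strip to the mirror image of $B_j$. The turn has vertical velocity $(1-y/y_j)_+$, and the horizontal velocity is at most $1/y_j$. The vertical parts of these flows have disjoint supports and bounded energy. The horizontal parts of flows $j$ and $j'$ have energy product at most
$$
C\sum_{i\ge\max(j,j')}\frac{y_i}{\max(y_j,y_{j'})}\le CM^{-2|j-j'|}.
$$
Hence $\|v(f)-v(f')\|_E\le C|t|$.

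Next we bound $v(f)$ from below. With $t_0=0$, put
$$
U_i(y)=\sum_{j\le i}(t_j-t_{j-1})\Big(1-\frac y{My_j}\Big)_+ ,
$$
so that $U_i(0)=t_i$. Define $\theta=U_i$ in $T_i$, and $\theta=U_m$ in $F_m$ and the spacer cells. For $i<m$, interpolate linearly in $x$ across $F_i$. Extend $\theta$ constantly in $y$ to the lower row and evenly to $x<0$. Its energy has three parts:

- The $y$-derivatives in the cells $T_i$ contribute at most $CM^{-1}\sum_i\big(\sum_{j\le i}M^{j-i}|t_j-t_{j-1}|\big)^2$.
- The $x$-derivatives in the cells $F_i$ contribute at most $CM^{-1}\sum_{i<m}(t_{i+1}-t_i)^2$.
- The terms of weight $\sigma$ contribute at most $C\sigma(r+m)m\,y_m^{-2}|t|^2$.

Each part is at most $C|t|^2/M$. Since $\int f\theta=|t|^2$, we get $\|v(f)\|_E\ge M^{1/2}|t|/C$.

Fix $M$ so large that $\|v(f)-v(f')\|_E\le\frac1{10}\|v(f)\|_E$. The field $v(f')$ is the reflection of $v(f)$. The norms of $v(f)$ on the two halves therefore differ by at most $\frac1{10}\|v(f)\|_E$, and so
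$$
\|v(f)\|_{E,\{x<0\}}>\tfrac12\|v(f)\|_E . \tag{18}
$$

Finally, let $W$ be the space of vectors supported on the unknowns in $\{x>r\}$. Then $\mathsf Bf\in W$. Let $W_0\subset W$ consist of those supported in $\{x>2r\}$. It has codimension at most $2rs$ in $W$. The matrix $\mathsf A$ maps $W_0$ injectively into $W$, so $\mathsf AW_0$ has the same codimension.

If $m-1>2rs$, some nonzero $f$ of the above form has $\mathsf Bf\in\mathsf AW_0$. Then $\lambda\in W_0$ and $v_h=0$ on $\{x<0\}$. By (18), the relative error exceeds $1/2$. Since $m\ge c\log a$, we obtain the last theorem.

**Theorem 5.2.** *For $a\ge a_0$ and $1\le r\le a^{1/4}$, there are a grid and a medium in $\mathcal K(a,a)$ with this property. Every sparse scheme of range $r$ with $\|v-v_h\|_E\le\frac12\|v\|_E$ for all admissible sources has*
$$
s\ge\frac{c\log a}{r}.
$$

## 6. Conclusion

For cellwise constant orthotropic media and sources on Cartesian grids, the Darcy velocity of the differential equation can be computed, with exact mass conservation, at a cost per cell that is polylogarithmic in all parameters. Contrast affects only the local set-up and evaluation. Anisotropy affects the number of unknowns, and at a fixed small accuracy its exact price for locally constructed discretizations is of order $\log^2a$ per cell.

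The results concern exact arithmetic. We have not optimized the exponents in the operation count, analyzed rounding errors, or tested an implementation. It remains open whether global information can lower $\log^2a$ to $\log a$, and whether similar bounds hold for strongly anisotropic tensors that are not aligned with the grid.
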